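\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}

\title{Smooth radial kernels and Euclidean cuts beyond Johnson-Lindenstrauss: $1/\epsilon$ dimensions for norm-wise accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson-Lindenstrauss (JL) lemma preserves Euclidean distances up to a relative error $\epsilon$ in a dimension proportional to $\epsilon^{-2}$. This is necessary even if only the average magnitude of the errors is measured. Sobczyk and Luisier showed that an adaptive projection reaches the rate $\epsilon^{-1}$ for one number, the sum of the squared distances. We prove that this rate can be reached for entire kernel matrices. Any $n$ points can be mapped to $O(1/\epsilon)$ dimensions so that the matrix of every smooth radial kernel $\phi$ changes by at most $\epsilon n$ in the spectral norm. Smooth means that $t\phi'(t)$ and $t^2\phi''(t)$ are bounded by a fixed constant, which covers the Gaussian, Laplace, Mat\'ern and Cauchy kernels. A single map serves all these kernels at all bandwidths, and nothing is assumed about the points. The map is data-dependent and nonlinear. We prove that its dimension is optimal, and that linear maps, even data-dependent ones, need $\Omega(\epsilon^{-2})$ dimensions in the worst case. The same technique preserves all cuts of the complete Euclidean graph up to $\epsilon$ times the maximum cut in the optimal dimension $O(1/\epsilon)$, and up to a factor $1\pm\epsilon$ in dimension $O(\log n/\epsilon)$.
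\end{abstract}

\section{Introduction}
Dimensionality reduction replaces points $a_1,\dots,a_n\in\mathbb{R}^d$ by their images under a map $f$ into a much smaller space. Write $D_{ij}=\|a_i-a_j\|$ and $\tilde D_{ij}=\|f(a_i)-f(a_j)\|$. The quality of $f$ is described by the \emph{distortion matrix}
\begin{align*}
E_{ij}=\tilde D_{ij}/D_{ij}-1,
\end{align*}
where $E_{ij}=0$ if $a_i=a_j$. The Johnson-Lindenstrauss (JL) lemma \cite{JL} achieves $|E_{ij}|\le\epsilon$ for all pairs in dimension $O(\log n/\epsilon^2)$, which is optimal for $\epsilon\geq n^{-0.49}$ \cite{LN}. The factor $\epsilon^{-2}$ remains necessary if one only asks that the average of the $|E_{ij}|$ be at most $\epsilon$, and hence also for $\|E\|_F\le\epsilon n$ \cite{BFL}.

Sobczyk and Luisier \cite{SL} asked how far adaptivity can reduce this factor. Following Hutch++ \cite{Hutch}, they keep a dominant subspace exactly and apply a random projection only to the residual. For arbitrary inputs they obtain the rate $\epsilon^{-1}$ for the sum of the squared lengths or distances. Their element-wise improvements assume a decaying spectrum.

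Much of data analysis lies between a single distance and the sum of all distances. Kernel methods, density estimates, two-sample tests and cut problems add up a nonlinear function of the distances, with weights that are often the outcome of an optimization. The function and its bandwidth are often chosen afterwards too. A reduction for such tasks should preserve whole matrices, for many functions at once.

\begin{definition}[Smooth radial kernels]\label{def:smooth}
Let $\mathcal K$ be the class of functions $\phi:[0,\infty)\to\mathbb{R}$ that are twice continuously differentiable on $(0,\infty)$ and satisfy $|t\phi'(t)|+|t^2\phi''(t)|\le3$ for all $t>0$. The kernel matrices before and after the map are $K_\phi=(\phi(D_{ij}))$ and $\tilde K_\phi=(\phi(\tilde D_{ij}))$.
\end{definition}

The class is invariant under changes of bandwidth $\phi(t)\mapsto\phi(t/\sigma)$, and it contains $\log t$, with any value at $0$. We call $\phi$ \emph{positive definite} if $\phi(t)=\int e^{-st^2}d\mu(s)$ for a probability measure $\mu$ on $[0,\infty)$. By Schoenberg's theorem \cite{Sch}, these are the continuous radial kernels with $\phi(0)=1$ that are positive definite in every dimension. They include the Gaussian, Laplace, Mat\'ern and Cauchy kernels. All of them belong to $\mathcal K$, since $(2v+|4v^2-2v|)e^{-v}\le3$ for $v\ge0$.

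\begin{definition}[Kernel embedding]\label{def:embedding}
A map $f$ is an \emph{$\epsilon$-kernel embedding} of $a_1,\dots,a_n$ if $\|\tilde K_\phi-K_\phi\|\le\epsilon n$ for all $\phi\in\mathcal K$ simultaneously.
\end{definition}

Here $n$ is the largest possible norm of a matrix with entries in $[-1,1]$, so $\epsilon$ is the error of the normalized operator $K_\phi/n$. In this work we determine, up to a constant factor, the dimension that is needed for such an embedding.

\paragraph{Notation.}
The points are the rows of $A\in\mathbb{R}^{n\times d}$, where $d\ge2$, and they may repeat. We write $[n]=\{1,\dots,n\}$. A norm without subscript is the Euclidean or the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. $B_I$ consists of the rows of $B$ indexed by $I$. A \emph{mask} is a matrix with entries in $[-1,1]$. A Gaussian matrix has i.i.d.\ standard normal entries, and a \emph{scaled} Gaussian matrix is a Gaussian matrix with $m$ columns divided by $\sqrt m$. For a random variable, $\|X\|_{L_p}=(\mathbb{E}|X|^p)^{1/p}$. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. Normalizing the zero vector gives the zero vector.

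\paragraph{Why a nonlinear map?}
A random linear map into $m$ dimensions changes the length of each point by a relative amount of about $m^{-1/2}$. This error is shared by all the distances from that point. It creates a low-rank component of $E$ with norm about $n/\sqrt m$, and Theorem \ref{thm:lower} shows that in the worst case no linear map avoids it. We therefore restore the length of each residual after projecting it. This needs access to the rows of $A$. Our results concern the target dimension, and not the number of matrix-vector queries studied in \cite{SL}.

\paragraph{Contributions.}
The map is given in Algorithm \ref{alg:main}. We prove the following for every input, with any fixed success probability below one.
\begin{enumerate}
\item The map is an $\epsilon$-kernel embedding in dimension $O(1/\epsilon)$, and $\|E\|\le\epsilon n$ (Theorem \ref{thm:main}). The dimension does not depend on $n$, $d$, the spectrum, or the ratio between the largest and the smallest distance. This is the main result.
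\item The dimension is optimal, already for any one nonconstant positive definite kernel. For linear maps the optimal dimension is $\Theta(\epsilon^{-2})$ (Theorem \ref{thm:lower}).
\item A fixed positive definite kernel density estimate is preserved with relative error $\epsilon$ at $N$ fixed query points of density at least $\tau$, in dimension $O(\log(2N)/(\epsilon\sqrt\tau))$ (Theorem \ref{thm:point}). Single distances keep the accuracy of a JL projection, up to constants.
\item All Euclidean cuts are preserved up to $\epsilon$ times the maximum cut in the optimal dimension $O(1/\epsilon)$, and up to a factor $1\pm\epsilon$ in dimension $O(\log n/\epsilon)$ (Theorem \ref{thm:cuts}).
\end{enumerate}
Table \ref{tab:summary} collects the tight bounds.

\begin{algorithm}[htb]
\caption{Adaptive Length-Preserving Embedding}\label{alg:main}
\begin{algorithmic}[1]
\Require Matrix $A\in\mathbb{R}^{n\times d}$ with rows $a_i$, positive integer $m$.
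\Ensure A map $f$ from $\mathbb{R}^d$ into at most $4m$ dimensions.
\Statex \# Step 1: Find the subspace that is kept exactly
\State Sample $m$ rows uniformly with replacement. Let $P$ be the orthogonal projector on their span.
\State Form $U\in\mathbb{R}^{n\times d}$ by normalizing each row of $A(I-P)$.
\State Draw a Gaussian $S\in\mathbb{R}^{n\times 2m}$. Compute an orthonormal basis $Q$ of $\range(P)+\range(U^\top S)$.
\Statex \# Step 2: Project the residual and restore its length
\State Draw a scaled Gaussian $G\in\mathbb{R}^{d\times m}$.
\State \Return $f(x)=\big(Q^\top x,\ \|r(x)\|\,G^\top r(x)/\|G^\top r(x)\|\big)$, where $r(x)=(I-QQ^\top)x$.
\end{algorithmic}
\end{algorithm}

\begin{table}[htb]
\centering
\caption{Optimal worst-case target dimension. The linear maps may depend on the data.}\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
 & Error & All maps & Linear maps & ref.\\\midrule
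All kernels in $\mathcal K$ & $\epsilon n$, spectral norm & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-2})$ & Thms.\ \ref{thm:main} \& \ref{thm:lower}\\
All Euclidean cuts & $\epsilon\times$ maximum cut & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-2})$ & Thms.\ \ref{thm:lower} \& \ref{thm:cuts}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest algorithm is that of \cite{SL}. Principal components were also combined with a random projection of the residual in ADAGIO \cite{BT}. Both maps are linear. The other ingredients of Algorithm \ref{alg:main} have precedents as well. Li, Hastie and Church \cite{LHC} use exact lengths to improve random projections. Sohler and Woodruff \cite{SW} store a projection together with the distance to the subspace. Kleinberg, Slivkins and Wexler \cite{KSW} use sampled points as beacons to control most pairs. Linearizing a kernel matrix in the spectral norm is an idea of El Karoui \cite{EK}, who studied random data.

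Target dimensions independent of $n$ are known for maximum cut \cite{LSS,CJK} and for $k$-means and $k$-median \cite{MMR}; see \cite{Gao,DK} for recent work on other objectives. These results use random linear maps and have a factor of at least $\epsilon^{-2}$. For squared distances, $\lceil k/\epsilon\rceil$ principal components preserve $k$-means costs up to an additive constant \cite{Cohen}. For one positive definite kernel, a matrix of rank about $1/\epsilon$ approximates $K_\phi$ within $\epsilon n$, and Nystr\"om sampling finds one with logarithmic overhead \cite{MM}. Such a factorization is specific to the kernel and its bandwidth, and it does not give points on which $\phi$ can be evaluated. We are not aware of an earlier bound below $\epsilon^{-2}$ for either row of Table \ref{tab:summary}.

\paragraph{Outline.}
Section \ref{sec:prelim} collects the tools. Section \ref{sec:analysis} analyzes Algorithm \ref{alg:main} and proves the lower bounds. Sections \ref{sec:kernels} and \ref{sec:cuts} treat the applications, and Section \ref{sec:conclusion} lists open questions.

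\section{Preliminaries}\label{sec:prelim}
\subsection{Basic inequalities}
Minkowski's inequality in $L_{p/2}$ and Markov's inequality give, for $p\ge2$,
\begin{align}\label{eq:moments}
\Big\|\big(\textstyle\sum_jX_j^2\big)^{1/2}\Big\|_{L_p}\le\big(\textstyle\sum_j\|X_j\|_{L_p}^2\big)^{1/2},
\qquad
\mathbb{P}\big[|X|>e\|X\|_{L_p}\big]\le e^{-p}.
\end{align}
We use two standard Gaussian estimates, valid for $p\ge1$ \cite{Ver}. If $X_1,\dots,X_N$ are centered Gaussian variables with variances at most $\sigma^2$, then
\begin{align}\label{eq:max}
\big\|\max_j|X_j|\big\|_{L_p}\le C\sigma\sqrt{p+\log N}.
\end{align}
The singular values of a scaled Gaussian $k\times m$ matrix with $k\le m$ satisfy
\begin{align}\label{eq:sv}
\big\|\max_i|\sigma_i-1|\big\|_{L_p}\le C\sqrt{(k+p)/m}.
\end{align}

\subsection{Properties of Gaussian matrices}
\begin{lemma}\label{lem:range}
Let the rows of $U\in\mathbb{R}^{n\times d}$ have norm at most $1$. Let $S\in\mathbb{R}^{n\times2m}$ be Gaussian, $m\ge4$, and let $\Pi$ be the orthogonal projector on $\range(U^\top S)$. Then $X=\|U(I-\Pi)\|^2$ satisfies $\|X\|_{L_p}\le Cpn/m$ for all $p\ge1$. If $\rank(U)\le2m$, then $X=0$ almost surely.
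\end{lemma}
\begin{proof}
If $\rank(U)\le2m$, then $\range(U^\top S)=\range(U^\top)$ almost surely. Otherwise \cite[Corollary 10.9]{HMT}, with target rank and oversampling equal to $m$, states that $\sqrt X\le C(\sigma_{m+1}(U)+\|U\|_F/\sqrt m)$ except with probability $6e^{-m}$. This bound is at most $C\sqrt{n/m}$. Since always $X\le n$, we get $\|X\|_{L_p}\le Cn/m+6ne^{-m/p}\le Cpn/m$.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $G\in\mathbb{R}^{d\times m}$ be scaled Gaussian and fix a two-dimensional subspace. Let $\eta\ge0$ be the smallest number such that $(1+\eta)^{-1}\|v\|^2\le\|G^\top v\|^2\le(1+\eta)\|v\|^2$ on this subspace. Then $\|\eta\|_{L_p}\le C\sqrt{p/m}$ for $1\le p\le m/10$.
\end{lemma}
\begin{proof}
Let $\sigma_1\ge\sigma_2$ be the singular values of $G^\top$ on the subspace and $\chi=\max_i|\sigma_i-1|$. Then
\[
\eta=\max\{\sigma_1^2-1,\sigma_2^{-2}-1\}\le2\chi+\chi^2+2\chi\sigma_2^{-2}.
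\]
By \cite[Proposition A.3]{HMT}, $\mathbb{P}[\sigma_2\le t]\le(6t)^{m-1}$. Since $4p\le(m-1)/2$, integrating gives $\|\sigma_2^{-1}\|_{L_{4p}}\le12$. The claim follows from \eqref{eq:sv} and the Cauchy-Schwarz inequality.
\end{proof}

The next lemma shows that on a block of size $m$ we can afford exponentially many masks.

\begin{lemma}[Masked blocks]\label{lem:block}
Let $B_1,B_2$ have $d$ columns, at most $m$ rows each, and norm at most $\Lambda$. Let $G\in\mathbb{R}^{d\times m}$ be scaled Gaussian, and let $\mathcal W$ be a fixed finite set of masks. For $1\le p\le m$,
\[
\Big\|\max_{W\in\mathcal W}\big\|W\circ\big(B_1(GG^\top-I)B_2^\top\big)\big\|\Big\|_{L_p}\le C\Lambda^2\sqrt{1+\tfrac{\log|\mathcal W|}{m}}.
\]
\end{lemma}
\begin{proof}
Consider the seminorm $\|X\|_*=\max_W\|W\circ(B_1XB_2^\top)\|$. We first apply the usual Gaussian decoupling. Let $G'$ be an independent copy of $G$. Then $G_1=(G+G')/\sqrt2$ and $G_2=(G-G')/\sqrt2$ are independent copies of $G$, and $GG^\top-G'G'^\top=G_1G_2^\top+G_2G_1^\top$. Since $\mathbb{E}G'G'^\top=I$, Jensen's inequality bounds the left-hand side by twice the $L_p$ norm of $\|G_1G_2^\top\|_*$.

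Condition on $G_2$. For unit vectors $u,v$, the matrix $N=\diag(u)W\diag(v)$ has $\|N\|_F\le1$, and
\[
u^\top\big(W\circ(B_1G_1G_2^\top B_2^\top)\big)v=\tr\big(G_1^\top B_1^\top NB_2G_2\big).
\]
This is a centered Gaussian variable with standard deviation at most $\Lambda\|B_2G_2\|/\sqrt m$. At the cost of a factor $2$, we may restrict $u$ and $v$ to $\frac14$-nets with at most $9^m$ elements each. By \eqref{eq:max}, the conditional $L_p$ norm of $\|G_1G_2^\top\|_*$ is at most $C\Lambda\|B_2G_2\|\sqrt{1+\log|\mathcal W|/m}$. Finally $\rank(B_2)\le m$, so \eqref{eq:sv} bounds the $L_p$ norm of $\|B_2G_2\|$ by $C\Lambda$.
\end{proof}

\subsection{Partitions and distance scales}
To reduce a large matrix to such blocks we use the solution of the Kadison-Singer problem. It enters only the analysis, and the partition is never computed.

\begin{lemma}[Marcus, Spielman and Srivastava \cite{MSS}]\label{lem:paving}
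Let $B$ have $n\ge m$ rows $b_i$ of norm at most $1$. Then $[n]$ can be partitioned into at most $3n/m$ sets $J$ with $|J|\le m$ and $\|B_J\|\le1+\|B\|\sqrt{m/n}$.
\end{lemma}
\begin{proof}
Corollary 1.5 of \cite{MSS} states that if $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\alpha$, then for every $k$ there is a partition into $k$ sets with $\|\sum_{i\in J}u_iu_i^\top\|\le(k^{-1/2}+\alpha^{1/2})^2$. The same holds if $\sum_iu_iu_i^\top\preceq I$, as one can add short vectors. For $B\neq0$, apply it to $u_i=b_i/\|B\|$ with $k=\lceil n/m\rceil$. For $B=0$, take any partition into $k$ sets. Splitting the sets into pieces of size at most $m$ leaves at most $k+n/m\le3n/m$ pieces.
\end{proof}

We also need the folklore fact that few points have few distance scales.

\begin{lemma}\label{lem:scales}
The logarithms of the nonzero distances between $N$ points meet at most $3N$ of the intervals $[k,k+1)$, $k\in\mathbb{Z}$.
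\end{lemma}
\begin{proof}
Let $\pi(t)$ be the largest size of a subset with pairwise distances at least $t$. Suppose that $t\le\|x-x'\|<et$ for two of the points, where $t=e^k$. In a largest $5t$-separated subset, at most one point is closer than $t/2$ to $x$ or $x'$. Removing it, if it exists, and adding $x,x'$ shows that $\pi(t/2)>\pi(5t)\ge\pi(e^3t/2)$. Hence, within one residue class modulo $3$, the occupied values of $k$ have distinct values $\pi(e^k/2)\in[N]$.
\end{proof}

\section{Analysis of Algorithm \ref{alg:main}}\label{sec:analysis}
Throughout the analysis $2\le p\le m/40$. We write
\[
\ell(x)=\|(I-P)x\|,\qquad b(x)=r(x)/\ell(x),\qquad H=GG^\top-I,
\]
with $b(x)=0$ if $\ell(x)=0$. Then $r(x)=\ell(x)b(x)$ and $\|b(x)\|\le1$. The vectors $b(a_i)$ are the rows of $B=U(I-QQ^\top)$. The quantity $\ell(x)$ serves as a local length scale. Let $N(x)$ be the number of indices $j$ with $\|x-a_j\|<\ell(x)$. We only need the following two properties of Step 1.

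\begin{lemma}\label{lem:step1}
For every fixed $x\in\mathbb{R}^d$, both $N(x)$ and $\|B\|^2$ have $L_p$ norm at most $Cpn/m$.
\end{lemma}
\begin{proof}
Every sampled row is at distance at least $\ell(x)$ from $x$. Thus $N(x)\ge k$ implies that none of the $k$ rows nearest to $x$ was sampled, with ties broken in a fixed way. This has probability at most $e^{-km/n}$, which gives the first bound. The second is Lemma \ref{lem:range}, since $\range(Q)\supseteq\range(U^\top S)$.
\end{proof}

\subsection{Linearizing the distortion}
Consider an ordered pair $x,x'\in\mathbb{R}^d$. Let $D$ and $\tilde D$ be its distances before and after the map, and let $E(x,x')=\tilde D/D-1$, or $0$ if $x=x'$. Let $\eta$ be the quantity of Lemma \ref{lem:plane} for a plane that contains $r(x)$ and $r(x')$ and is chosen independently of $G$. Define
\[
(\omega,\xi)=
\begin{cases}
(0,0)&\text{if }D=0,\\
(0,1)&\text{if }0<D<\ell(x),\\
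\big(\ell(x)\ell(x')/D^2,\ |b(x)^\top b(x')|\big)&\text{otherwise},
\end{cases}
\qquad\quad
\zeta(x,x')=\eta(\eta+\xi).
\]
The numbers $\omega,\xi$ depend only on Step 1. In the last case $\ell(x')\le\ell(x)+D\le2D$, so $0\le\omega\le2$ always holds.

\begin{lemma}\label{lem:linear}
Almost surely $(1+\eta)^{-1}\le1+E(x,x')\le1+\eta$, and
\[
\big|E(x,x')+\omega\,b(x)^\top Hb(x')\big|\le3\zeta(x,x').
\]
\end{lemma}
\begin{proof}
If $x=x'$ or one of the residuals vanishes, then $E=0$ and $\omega\,b(x)^\top Hb(x')=0$. Otherwise write $r(x)=\rho\theta$ and $G^\top\theta=\gamma\tilde\theta$, where $\theta,\tilde\theta$ are unit vectors and $\rho,\gamma>0$. Use primes for $x'$. For nonzero $v,v'$ with directions $\hat v,\hat v'$ we have
\begin{align}\label{eq:polar}
\|v-v'\|^2=(\|v\|-\|v'\|)^2+\|v\|\|v'\|\,\|\hat v-\hat v'\|^2.
\end{align}
Hence $D^2=\|Q^\top(x-x')\|^2+(\rho-\rho')^2+\rho\rho'\|\theta-\theta'\|^2$, and $\tilde D^2$ is the same expression with $\tilde\theta,\tilde\theta'$. Applying \eqref{eq:polar} to $G^\top\theta,G^\top\theta'$ and then to $\theta/\gamma,\theta'/\gamma'$ gives
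\[
\gamma\gamma'\|\tilde\theta-\tilde\theta'\|^2\le(1+\eta)\|\theta-\theta'\|^2,
\qquad
\|\theta-\theta'\|^2/(\gamma\gamma')\le(1+\eta)\|\tilde\theta-\tilde\theta'\|^2.
\]
Since $(1+\eta)^{-1}\le\gamma\gamma'\le1+\eta$, the first claim follows. In particular $|E|\le\eta$, which proves the second claim if $D<\ell(x)$.

Now let $D\ge\ell(x)$. We have $|\theta^\top H\theta'|\le\eta$ and
\[
\tilde\theta^\top\tilde\theta'-\theta^\top\theta'-\theta^\top H\theta'
=\Big(\frac1{\gamma\gamma'}-1\Big)\big(\theta^\top\theta'+\theta^\top H\theta'\big),
\]
which is at most $\eta|\theta^\top\theta'|+\eta^2$ in absolute value. Moreover,
\[
E+\frac{E^2}2=\frac{\tilde D^2-D^2}{2D^2}=-\frac{\rho\rho'}{D^2}\big(\tilde\theta^\top\tilde\theta'-\theta^\top\theta'\big).
\]
Using $\rho\theta=\ell(x)b(x)$ and $\rho\rho'/D^2\le\omega\le2$, the error in the second claim is at most $2\eta\xi+2\eta^2+\eta^2/2$.
\end{proof}

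By Lemmas \ref{lem:plane} and \ref{lem:linear}, one distance has distortion $O(\sqrt{p/m})$ with probability $1-e^{-p}$, as for a JL projection. The remainder $\zeta$ is on average quadratically smaller.

\begin{lemma}\label{lem:remainder}
For every fixed $x\in\mathbb{R}^d$, $\big\|(\sum_j\zeta(x,a_j)^2)^{1/2}\big\|_{L_p}\le Cp\sqrt n/m$.
\end{lemma}
\begin{proof}
Condition on Step 1, and let $\xi_j$ belong to the pair $(x,a_j)$. By Lemma \ref{lem:plane}, $\zeta(x,a_j)$ has $L_p$ norm at most $C(p/m+\xi_j\sqrt{p/m})$. Also $\sum_j\xi_j^2\le N(x)+\|Bb(x)\|^2\le N(x)+\|B\|^2$. By \eqref{eq:moments}, the conditional norm is at most
\[
Cp\sqrt n/m+C\sqrt{p/m}\,\big(N(x)+\|B\|^2\big)^{1/2}.
\]
Take the $L_p$ norm over Step 1 and use Lemma \ref{lem:step1}.
\end{proof}

We expand kernels on a logarithmic scale. For $t>0$ we have $0\le t-1-\log t\le(t-1)^2/t$, so Lemma \ref{lem:linear} gives
\begin{align}\label{eq:log}
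|\log(1+E)|\le\eta,\qquad|\log(1+E)-E|\le\eta^2.
\end{align}
Let $g(z)=\phi(e^z)$ and $D>0$. By Taylor's theorem,
\begin{align}\label{eq:taylor}
\big|\phi(\tilde D)-\phi(D)-g'(\log D)E\big|\le\eta^2\Big(|g'(\log D)|+\sup_{|z-\log D|\le\eta}|g''(z)|\Big).
\end{align}
For $\phi\in\mathcal K$ we have $|g'|,|g''|\le3$, and the right-hand side is at most $6\zeta$.

\subsection{Point-wise bounds}
For a query $x$, let $\tau(x)=\frac1n\sum_j\phi(\|x-a_j\|)$ and $\tilde\tau(x)=\frac1n\sum_j\phi(\|f(x)-f(a_j)\|)$.

\begin{theorem}\label{thm:point}
Let $\epsilon,\delta\in(0,1/2)$ and $m\ge C\log(1/\delta)/\epsilon$. Fix $x\in\mathbb{R}^d$, $w\in\mathbb{R}^n$ and a positive definite kernel $\phi$. Each of the following holds with probability at least $1-\delta$:
\[
\text{(i)}\quad\Big|\sum_jw_jE(x,a_j)\Big|\le\epsilon\sqrt n\,\|w\|,
\qquad\qquad
\text{(ii)}\quad\big|\sqrt{\tilde\tau(x)}-\sqrt{\tau(x)}\big|\le\epsilon.
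\]
\end{theorem}
\begin{proof}
Take $p=2+\log(1/\delta)$. For large $C$ we have $p\le m/40$, and $p/m$ is at most a small multiple of $\epsilon$.

(i) Let $v=\sum_jw_j\omega(x,a_j)b(a_j)$, so that $\|v\|\le2\|B\|\|w\|$. By Lemma \ref{lem:linear} and Cauchy-Schwarz, the sum differs from $-b(x)^\top Hv$ by at most $3\|w\|(\sum_j\zeta(x,a_j)^2)^{1/2}$. Conditionally on Step 1, Lemma \ref{lem:plane} for a plane containing $b(x)$ and $v$ bounds the $L_p$ norm of $b(x)^\top Hv$ by $C\|v\|\sqrt{p/m}$. Lemmas \ref{lem:step1} and \ref{lem:remainder} now give
\begin{align}\label{eq:row}
\Big\|\sum_jw_jE(x,a_j)\Big\|_{L_p}\le C\frac pm\sqrt n\,\|w\|,
\end{align}
and \eqref{eq:moments} proves (i).

(ii) For a Gaussian kernel $g=e^{-y}$ with $y=se^{2z}$. Then $g'=-2ye^{-y}$ and $g''=4(y^2-y)e^{-y}$, so $|g'|,|g''|\le Cg^{3/4}$. By Jensen's inequality this extends to mixtures. Hence $g^{1/4}$ is $C$-Lipschitz and $|g'|,|g''|\le C\sqrt g$. The right-hand side of \eqref{eq:taylor} is therefore at most $C(\eta^2\sqrt{\phi(D)}+\eta^4)$.

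Apply \eqref{eq:row} with $w_j=g'(\log\|x-a_j\|)$, and $w_j=0$ if $a_j=x$. We have $\|w\|^2\le Cn\tau$ and $\frac1n\sum_j\sqrt{\phi(\|x-a_j\|)}\le\sqrt\tau$. With $\alpha=p/m$, Lemma \ref{lem:plane} gives $\|\tilde\tau-\tau\|_{L_p}\le C(\alpha\sqrt\tau+\alpha^2)$. By \eqref{eq:moments}, a bound of the same form holds for $|\tilde\tau-\tau|$ with probability $1-\delta$. If $\sqrt\tau\ge\alpha$, use $|\sqrt{\tilde\tau}-\sqrt\tau|\le|\tilde\tau-\tau|/\sqrt\tau$. Otherwise use $|\sqrt{\tilde\tau}-\sqrt\tau|\le|\tilde\tau-\tau|^{1/2}$. In both cases the error is at most $C\alpha$.
\end{proof}

\paragraph{Discussion.}
Replacing $\epsilon$ by $\epsilon\sqrt\tau/3$ in (ii) gives relative error $\epsilon$ at a query of density at least $\tau$. By a union bound, $m=O(\log(N/\delta)/(\epsilon\sqrt\tau))$ suffices for $N$ such queries, provided that they do not depend on the randomness of the algorithm. The factor $1/(\epsilon\sqrt\tau)$ is smaller than $\epsilon^{-2}$ when $\tau>\epsilon^2$.

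\subsection{Spectral norm bounds}
It remains to bound the linear term for all kernels and all test vectors at once. The data may have about $n$ different distance scales, and a kernel may behave differently on each of them. A direct union bound would therefore depend on $n$. After partitioning with Lemma \ref{lem:paving}, however, each block has only $O(m)$ coordinates and $O(m)$ scales, which is what Lemma \ref{lem:block} allows.

Let $\mathcal L$ be the set of $1$-Lipschitz functions $\psi:\mathbb{R}\to[-1,1]$. For any function $\psi$, let $M_\psi$ be the matrix with entries $\psi(\log D_{ij})$, and $0$ where $D_{ij}=0$.

\begin{lemma}\label{lem:uniform}
Condition on Step 1, and let $W$ be an $n\times n$ mask that does not depend on $G$. Then
\[
\Big\|\sup_{\psi\in\mathcal L}\big\|W\circ M_\psi\circ(BHB^\top)\big\|\Big\|_{L_p}\le C\big(\|B\|^2+n/m\big).
\]
\end{lemma}
\begin{proof}
If $n<m$, then $B=0$ by Lemma \ref{lem:range}. Otherwise take the partition of Lemma \ref{lem:paving}, and let $\Lambda=1+\|B\|\sqrt{m/n}$. For two parts $J,J'$, let $X_{J,J'}(\psi)$ be the norm of the $J\times J'$ block of $W\circ M_\psi\circ(BHB^\top)$. This is a seminorm in $\psi$.

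For $\psi\in\mathcal L$, set $\psi_k(z)=\psi(2^{-k}\lfloor2^kz\rfloor)$ for $k\ge0$, and $\psi_{-1}=0$. Then $\psi=\sum_{k\ge0}(\psi_k-\psi_{k-1})$. The $k$-th term is bounded by $2^{-k}$ and is constant on the dyadic intervals of length $2^{-k}$. By Lemma \ref{lem:scales} for the points in $J\cup J'$, the logarithms of the distances in the block meet at most $6m2^k$ of these intervals.

Let $\mathcal S_k$ be the set of functions that take a constant value $\pm1$ on each of these occupied intervals and vanish elsewhere. Then $\log|\mathcal S_k|\le6m2^k$. By convexity,
\[
\sup_{\psi\in\mathcal L}X_{J,J'}(\psi)\le\sum_{k\ge0}2^{-k}\max_{\chi\in\mathcal S_k}X_{J,J'}(\chi).
\]
By Lemma \ref{lem:block}, the right-hand side has $L_p$ norm at most $\sum_k2^{-k}C\Lambda^22^{k/2}\le C\Lambda^2$.

The squared norm of a block matrix is at most the sum of the squared norms of its blocks. There are at most $(3n/m)^2$ blocks. Thus \eqref{eq:moments} gives the bound $C\Lambda^2n/m\le C(n/m+\|B\|^2)$.
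\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb{R}^{n\times d}$ be arbitrary, $\epsilon,\delta\in(0,1/2)$, and $m\ge C\log(1/\delta)/\epsilon$. With probability at least $1-\delta$, the map of Algorithm \ref{alg:main} satisfies
\[
\|\tilde K_\phi-K_\phi\|\le\epsilon n\qquad\text{for all }\phi\in\mathcal K\text{ simultaneously}.
\]
In addition, for every fixed mask $W$ and $2\le p\le m/40$,
\begin{align}\label{eq:mask}
\big\|\,\|W\circ E\|\,\big\|_{L_p}\le Cpn/m,
\end{align}
and $\|W\circ E\|\le\epsilon n$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $Z=(\zeta(a_i,a_j))$ and $W_0=(\omega(a_i,a_j)/2)$. The latter is a mask that depends only on Step 1. By Lemma \ref{lem:remainder} and \eqref{eq:moments}, $\|Z\|_F$ has $L_p$ norm at most $Cpn/m$.

Let $\phi\in\mathcal K$, so that $\psi=g'/3\in\mathcal L$. By \eqref{eq:taylor} and Lemma \ref{lem:linear}, the entries of
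\[
\tilde K_\phi-K_\phi+6\,W_0\circ M_\psi\circ(BHB^\top)
\]
are bounded in absolute value by those of $15Z$. The matrix $Z$ does not depend on $\phi$, and therefore
\[
\sup_{\phi\in\mathcal K}\|\tilde K_\phi-K_\phi\|\le6\sup_{\psi\in\mathcal L}\big\|W_0\circ M_\psi\circ(BHB^\top)\big\|+15\|Z\|_F.
\]
By Lemmas \ref{lem:uniform} and \ref{lem:step1}, the right-hand side has $L_p$ norm at most $Cpn/m$. In the same way, Lemma \ref{lem:linear} gives $\|W\circ E\|\le2\|W\circ W_0\circ(BHB^\top)\|+3\|Z\|_F$. Since $W_0$ vanishes where $D_{ij}=0$, Lemma \ref{lem:uniform} with $\psi=1$ applies and proves \eqref{eq:mask}. The probability bounds follow from \eqref{eq:moments} with $p=2+\log(1/\delta)$.
\end{proof}

\subsection{Complexity}
The two orthonormal bases in Step 1 cost $O(dm^2)$ arithmetic operations. Forming $U$ and $U^\top S$ costs $O(ndm)$. Evaluating $f$ at one point costs $O(dm)$. The total for the whole data set is $O(ndm+dm^2)$. No pairwise distance and no kernel value is computed.

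\subsection{Limitations of general and of linear maps}
The lower bounds hold for a single function and for a weaker notion of error. Let
\begin{align}\label{eq:h}
h(t)=\int_{(0,\infty)}\big(1-e^{-st^2}\big)\,d\mu(s),
\end{align}
where $\mu$ is a nonzero positive measure for which the integral is finite. Then $h$ is continuous, $h(0)=0$, and $h'$ is continuous and positive on $(0,\infty)$. Examples are $h=1-\phi$ for a nonconstant positive definite $\phi$, and $h(t)=t$, for which $d\mu=s^{-3/2}ds/(2\sqrt\pi)$. Consider the requirement
\begin{align}\label{eq:weak}
\Big|\sum_{i\in J,\,j\notin J}\big(h(\tilde D_{ij})-h(D_{ij})\big)\Big|\le\epsilon n^2\qquad\text{for all }J\subseteq[n].
\end{align}
For $h=1-\phi$ it is implied by $\|\tilde K_\phi-K_\phi\|\le\epsilon n$.

\begin{theorem}\label{thm:lower}
For every $h$ as in \eqref{eq:h} there is $c_h>0$ such that the following hold for $0<\epsilon<c_h$.
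\begin{enumerate}
\item[(i)] There are finitely many points of diameter at most $2$ for which every map into $\mathbb{R}^k$ that satisfies \eqref{eq:weak} has $k\ge c_h/\epsilon$.
\item[(ii)] There are finitely many points of diameter at most $2$ for which every linear map into $\mathbb{R}^k$ that satisfies \eqref{eq:weak} has $k\ge c_h/\epsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Constants in this proof may depend on $h$. Let $\Delta(J,J')$ be the sum of $h(\tilde D_{ij})-h(D_{ij})$ over $J\times J'$. If $J,J'$ are disjoint, then $2\Delta(J,J')$ is the sum of the cut errors of $J$ and $J'$ minus that of $J\cup J'$. In general $\Delta(J,J')=4\,\mathbb{E}\Delta(J\cap R,J'\setminus R)$ for a uniformly random $R\subseteq[n]$, because the diagonal terms vanish. Hence \eqref{eq:weak} implies
\begin{align}\label{eq:box}
|\Delta(J,J')|\le6\epsilon n^2\qquad\text{for all }J,J'\subseteq[n].
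\end{align}

(i) Take $n\ge1/\epsilon$ points with all pairwise distances equal to $1$. By \eqref{eq:box}, the entries of $F=(h(\tilde D_{ij})-h(1))$ sum to at most $C\epsilon n^2$ in absolute value on every set $J\times J'$, including diagonal entries.

For small $\epsilon$, some row of $(h(\tilde D_{ij}))$ has average at most $(h(1)+h(2))/2$. So there is a set $V$ of at least $cn$ indices whose images lie within distance $2$ of one point. On $V\times V$ we have $h(\tilde D_{ij})\le h(4)$, and for small $\epsilon$ the average is at least $(h(1/2)+h(1))/2$. Thus a constant fraction of these pairs has $\tilde D_{ij}>1/2$. Let $y_i$, $i\in V$, be the images translated to have mean zero. Then $\|y_i\|\le4$ and
\[
\sum_{i\in V}\|y_i\|^2=\frac1{2|V|}\sum_{i,j\in V}\tilde D_{ij}^2\ge cn.
\]
Fix $s>0$ and set $\alpha_i=e^{-s\|y_i\|^2}\ge e^{-16s}$. Expanding $e^{2sy_i^\top y_j}$ gives
\[
\sum_{i,j\in V}e^{-s\tilde D_{ij}^2}\,y_i^\top y_j
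=\sum_{l\ge0}\frac{(2s)^l}{l!}\Big\|\sum_{i\in V}\alpha_iy_i^{\otimes(l+1)}\Big\|_F^2
\ge2s\Big\|\sum_{i\in V}\alpha_iy_iy_i^\top\Big\|_F^2
\ge\frac{2se^{-32s}(cn)^2}{k}.
\]
The last step uses $\|X\|_F^2\ge\tr(X)^2/k$ for $k\times k$ matrices. Since $\sum_iy_i=0$, integrating against $\mu$ yields $-\sum_{i,j\in V}F_{ij}\,y_i^\top y_j\ge cn^2/k$.

Grothendieck's inequality \cite[Section 3.5]{Ver} states that $|\sum F_{ij}u_i^\top v_j|\le2\max_{\sigma,\sigma'\in\{\pm1\}^n}\sigma^\top F\sigma'$ for vectors $u_i,v_j$ of norm at most $1$. Each $\sigma^\top F\sigma'$ is a signed sum of four sums over sets $J\times J'$. Therefore $cn^2/k\le C\epsilon n^2$, as claimed.

(ii) Fix $k\ge1$. By \cite{SZ} there is a finite set $X$ of unit vectors in $\mathbb{R}^{2k}$ on which every polynomial of degree at most $8$ has the same average as on the sphere. Take $X$ together with $|X|$ copies of the origin. Let $T$ be a linear map of rank at most $k$. Put $M=T^\top T-I$ and $Y=\|Tx\|^2-1=x^\top Mx$, where $x$ is uniform in $X$.

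The matrix $M$ has at least $k$ eigenvalues equal to $-1$. For a standard Gaussian vector $z\in\mathbb{R}^{2k}$ we thus have $\mathbb{E}(z^\top Mz)^2=\tr(M)^2+2\|M\|_F^2\ge2k$. Gaussian hypercontractivity \cite[Chapter 5]{Jan} gives $\mathbb{E}(z^\top Mz)^4\le81(\mathbb{E}(z^\top Mz)^2)^2$. The length and the direction of $z$ are independent, $\mathbb{E}\|z\|^4=2k(2k+2)$, and $\mathbb{E}\|z\|^8\ge(\mathbb{E}\|z\|^4)^2$. Consequently
\[
\mathbb{E}Y^2\ge\frac1{2k+2},\qquad\mathbb{E}Y^4\le81(\mathbb{E}Y^2)^2.
\]
By the Paley-Zygmund inequality, there is a subset containing a constant fraction of $X$ on which $Y$ has one sign and $|Y|\ge c/\sqrt k$. On this subset $h(\|Tx\|)-h(1)$ also has one sign and magnitude at least $c/\sqrt k$. Applying \eqref{eq:box} to this subset and the copies of the origin gives $\epsilon\ge c/\sqrt k$. This is false if $k$ is a sufficiently small multiple of $\epsilon^{-2}$.
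\end{proof}

Part (ii) is tight for both rows of Table \ref{tab:summary}. For $f(x)=G^\top x$, Lemma \ref{lem:plane} shows that $E_{ij}$ and $\log(1+E_{ij})$ have $L_2$ norm $O(m^{-1/2})$. Hence, with constant probability, $\sup_{\phi\in\mathcal K}\|\tilde K_\phi-K_\phi\|_F=O(n/\sqrt m)$ and $\sum_{i,j}|\tilde D_{ij}-D_{ij}|=O(m^{-1/2})\sum_{i,j}D_{ij}$.

\section{Kernel methods and higher-order statistics}\label{sec:kernels}
Since Theorem \ref{thm:main} is uniform, the kernel, the bandwidth, the labels and the subsets below may all be selected after the data have been embedded.

\begin{corollary}\label{cor:kernels}
Let $f$ be an $\epsilon$-kernel embedding, let $\phi$ be positive definite, and let $\lambda>0$. Write $K=K_\phi$ and $\tilde K=\tilde K_\phi$.
\begin{enumerate}
\item[(i)] Each eigenvalue of $K/n$ changes by at most $\epsilon$.
\item[(ii)] $(1-\epsilon/\lambda)(K+\lambda nI)\preceq\tilde K+\lambda nI\preceq(1+\epsilon/\lambda)(K+\lambda nI)$.
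\item[(iii)] For every $y$, the ridge regression fit $K(K+\lambda nI)^{-1}y$ changes by at most $\epsilon\|y\|/\lambda$ in norm.
\item[(iv)] For nonempty $J,J'\subseteq[n]$, the squared maximum mean discrepancy $u^\top Ku$, where $u=\mathbf 1_J/|J|-\mathbf 1_{J'}/|J'|$, changes by at most $\epsilon(n/|J|+n/|J'|)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Weyl's inequality, and (ii) follows from $\lambda nI\preceq K+\lambda nI$. The difference in (iii) equals $\lambda n(\tilde K+\lambda nI)^{-1}(\tilde K-K)(K+\lambda nI)^{-1}y$. For (iv), note that $\|u\|^2\le1/|J|+1/|J'|$.
\end{proof}

The bound for arbitrary masks extends the rate $1/\epsilon$ to functions of more than two points, such as smooth losses on triplets.

\begin{corollary}\label{cor:higher}
Fix $q\ge2$ and a function $\Phi$ of the $\binom q2$ distances $(t_{ab})$ between $q$ points. Assume that for every $(t_{ab})$ the function $z\mapsto\Phi((t_{ab}e^{z_{ab}}))$ has continuous first and second partial derivatives bounded by $1$. Let $\epsilon,\delta\in(0,1/2)$ and $m\ge Cq^4\log(1/\delta)/\epsilon$. With probability at least $1-\delta$, for all $J_1,\dots,J_q\subseteq[n]$, Algorithm \ref{alg:main} changes the sum of $\Phi$ over $J_1\times\dots\times J_q$ by at most $\epsilon n^q$.
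\end{corollary}
\begin{proof}
By Taylor's theorem and \eqref{eq:log}, the change for a tuple $(i_1,\dots,i_q)$ is $\sum_{a<b}w_{ab}E_{i_ai_b}$, up to an error of $q^2\sum_{a<b}\eta_{i_ai_b}^2$. The coefficients $w_{ab}\in[-1,1]$ depend only on the original tuple. By Lemma \ref{lem:plane}, the errors summed over all tuples have $L_p$ norm at most $Cq^4n^qp/m$.

Fix $a<b$ and the other $q-2$ indices. The coefficients then form a fixed mask $W$, and the sum over any $J_a\times J_b$ is at most $n\|W\circ E\|$ in absolute value. Add these bounds over all $a<b$ and all $n^{q-2}$ choices of the other indices. By \eqref{eq:mask}, the total has $L_p$ norm at most $Cq^2n^qp/m$. Conclude with \eqref{eq:moments} and $p=2+\log(1/\delta)$.
\end{proof}

\section{Euclidean cuts}\label{sec:cuts}
Consider the complete graph with edge weights $D_{ij}$. It has degrees $\beta_i=\sum_jD_{ij}$, Laplacian $L=\diag(\beta)-D$, and cuts $\cut(J)=\sum_{i\in J,j\notin J}D_{ij}$. Tildes denote the same objects after the map. The function $\phi(t)=t$ is not in $\mathcal K$, and a few distant points can dominate all cuts. We compensate by repeating those points.

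Let $t_i$ be the distance from $a_i$ to the centroid and $\bar t=\frac1n\sum_it_i$. We may assume that $\bar t>0$. We run Algorithm \ref{alg:main} on the matrix that contains $\nu_i=1+\lfloor t_i/\bar t\rfloor$ copies of $a_i$. It has at most $2n$ rows, so the complexity is unchanged.

\begin{theorem}\label{thm:cuts}
Let $\epsilon,\delta\in(0,1/2)$. For the resulting map, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $m\ge C\log(1/\delta)/\epsilon$, then $|\widetilde{\cut}(J)-\cut(J)|\le\epsilon\max_{J'}\cut(J')$ for all $J\subseteq[n]$.
\item[(ii)] If $m\ge C\log(n/\delta)/\epsilon$, then $(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$. In particular, every cut is preserved up to a factor $1\pm\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Convexity gives $\beta_i\ge nt_i$, and the triangle inequality gives $\beta_i\ge n(\bar t-t_i)$. Hence $n\bar t\nu_i\le n\bar t+nt_i\le3\beta_i$. Also $D_{ij}\le\bar t(\nu_i+\nu_j)\le2\bar t\nu_i\nu_j$. So we can define a mask $W$ with the entry $D_{ij}/(2\bar t\nu_i\nu_j)$ between each copy of $a_i$ and each copy of $a_j$.

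For $u\in\mathbb{R}^n$, let $\hat u$ repeat $u_i$ on the copies of $a_i$, and let $\|u\|_\beta^2=\sum_i\beta_iu_i^2$. Then $n\bar t\|\hat u\|^2\le3\|u\|_\beta^2$. Let $E$ be the distortion matrix of the enlarged set. Theorem \ref{thm:main} gives $\|W\circ E\|\le2\epsilon n$, and so for all $u,v$,
\begin{align}\label{eq:adj}
|u^\top(\tilde D-D)v|=2\bar t\,|\hat u^\top(W\circ E)\hat v|\le12\epsilon\|u\|_\beta\|v\|_\beta.
\end{align}
For the indicators of $J$ and of its complement, $\|u\|_\beta\|v\|_\beta\le\frac12\sum_i\beta_i$. A random cut has expected value $\frac14\sum_i\beta_i$. This proves (i) with $24\epsilon$ in place of $\epsilon$.

For (ii), also apply Theorem \ref{thm:point}(i) to each $x=a_i$, with the corresponding row of $W$ as weights and failure probability $\delta/n$. This gives $|\tilde\beta_i-\beta_i|\le2\bar t\nu_i\cdot2\epsilon n\le12\epsilon\beta_i$ for all $i$. Together with \eqref{eq:adj}, we get $|u^\top(\tilde L-L)u|\le24\epsilon\|u\|_\beta^2$. The left-hand side does not change if we subtract $u_k$ from every entry of $u$. Averaging over $k$ gives
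\[
|u^\top(\tilde L-L)u|\le\frac{24\epsilon}n\sum_{i,j,k}D_{ij}(u_i-u_k)^2.
\]
For every triple, $D_{ij}\le2D_{ik}$ or $D_{ij}\le2D_{jk}$. In both cases
\[
D_{ij}(u_i-u_k)^2\le2D_{ik}(u_i-u_k)^2+2D_{ij}(u_i-u_j)^2+4D_{jk}(u_j-u_k)^2.
\]
The triple sum is therefore at most $8n\sum_{i,j}D_{ij}(u_i-u_j)^2=16n\,u^\top Lu$. Both parts follow after dividing $\epsilon$ and $\delta$ by constants.
\end{proof}

The dependence on $\epsilon$ in (i) is optimal by Theorem \ref{thm:lower} with $h(t)=t$, since the point sets used there have maximum cut at most $n^2$.

\section{Conclusion}\label{sec:conclusion}
We showed that $\Theta(1/\epsilon)$ dimensions are necessary and sufficient, in the worst case, to preserve all smooth radial kernel matrices within $\epsilon n$ in the spectral norm, and all Euclidean cuts within $\epsilon$ times the maximum cut. The quadratic gain that \cite{SL} obtained for one sum thus holds for whole matrices and at all scales. Linear maps cannot achieve it.

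Three questions remain open. The first is the optimal dimension for kernels that are only Lipschitz. The second is whether the factor $\log n$ in Theorem \ref{thm:cuts}(ii) is needed. The third is whether $\log(1/\delta)/\epsilon$ in Theorem \ref{thm:main} can be improved to $\sqrt{\log(1/\delta)}/\epsilon+\log(1/\delta)$, as for trace estimation \cite{Hutch}.

\begin{thebibliography}{99}\small
\bibitem{BFL} Y. Bartal, O. N. Fandina, K. G. Larsen. Optimality of the Johnson-Lindenstrauss dimensionality reduction for practical measures. SoCG, 2022.
\bibitem{BT} J. B{\l}asiok, C. E. Tsourakakis. ADAGIO: Fast data-aware near-isometric linear embeddings. arXiv:1609.05388, 2016.
\bibitem{CJK} X. Chen, S. H.-C. Jiang, R. Krauthgamer. Streaming Euclidean Max-Cut: Dimension vs data reduction. STOC, 2023.
\bibitem{Cohen} M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC, 2015.
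\bibitem{DK} A. Dallal, R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.
\bibitem{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{Gao} J. Gao, R. Jayaram, B. Kolbe, S. Sapir, C. Schwiegelshohn, S. Silwal, E. Waingarten. Randomized dimensionality reduction for Euclidean maximization and diversity measures. arXiv:2506.00165, 2025.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JL} W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{KSW} J. Kleinberg, A. Slivkins, T. Wexler. Triangulation and embedding using small sets of beacons. \emph{J. ACM} 56, 2009.
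\bibitem{LSS} C. Lammersen, A. Sidiropoulos, C. Sohler. Streaming embeddings with slack. WADS, 2009.
\bibitem{LN} K. G. Larsen, J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. FOCS, 2017.
\bibitem{LHC} P. Li, T. J. Hastie, K. W. Church. Improving random projections using marginal information. COLT, 2006.
\bibitem{MMR} K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson-Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC, 2019.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison-Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{Hutch} R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
\bibitem{MM} C. Musco, C. Musco. Recursive sampling for the Nystr\"om method. NeurIPS, 2017.
\bibitem{Sch} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
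\bibitem{SZ} P. D. Seymour, T. Zaslavsky. Averaging sets: A generalization of mean values and spherical designs. \emph{Adv. Math.} 52, 1984.
\bibitem{SL} A. Sobczyk, M. Luisier. Approximate Euclidean lengths and distances beyond Johnson-Lindenstrauss. NeurIPS, 2022. arXiv:2205.12307.
\bibitem{SW} C. Sohler, D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: Goodbye dimension. FOCS, 2018.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
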